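# Quantum Local Differential Privacy and a Square-Root Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under local differential privacy, learning a class of $N$ concepts from classical examples can require a number of users linear in $N$. We show that quantum examples over a known distribution reduce this to $\sqrt N$ for every class. At privacy level $\varepsilon\le1$ and error $\alpha$, the worst-case sample complexity is $\Theta(\min\{N,\sqrt{N/\alpha}\}/(\varepsilon^2\alpha))$. The square root appears with two rounds of interaction and is impossible with one. The same method determines the sample complexity of shadow tomography with locally private measurements, up to one logarithm.

## 1 Introduction

One of the first questions about a learning model is how much data it needs for an arbitrary finite class. In the *probably approximately correct* (PAC) model [1], the answer is Occam's razor [2]: any class $\mathcal C$ of $N$ Boolean functions can be learned to error $\alpha$ from $O(\log N/\alpha)$ examples $(x,c(x))$, with $x$ drawn from a distribution $\mathcal X$. The *quantum* PAC model [3] supplies instead copies of the state
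$$|\psi_c\rangle=\sum_{x\in\{0,1\}^d}\sqrt{\mathcal X(x)}\,|x,c(x)\rangle .$$
Without privacy constraints, these states improve the worst-case sample complexity by at most a constant factor [4].

**Local privacy.** Occam's razor survives differential privacy when the curator is trusted. It fails in the *local* model, where every user randomizes her own data and parities become exponentially hard [5]. For locally private selection among $N$ distributions, the optimal number of users is $\Theta(N/(\varepsilon^2\alpha^2))$ [6, 7, 8].

Angrisani and Kashefi [9] defined *quantum local differential privacy* (QLDP), where each user applies a nearly trivial measurement [10] to her state. They showed that this model is equivalent to the *quantum statistical query* (QSQ) model of [11]. Under the uniform distribution, parities, juntas and DNF formulas are easy in the QSQ model [11], while quadratic forms are exponentially hard [12]. These results concern particular classes. We ask what becomes of Occam's razor itself: *how many users suffice to learn an arbitrary class of $N$ concepts in the QLDP model?* We know of no earlier bound below the classical linear one.

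**Shadow tomography.** A related task is to estimate the expectations of $N$ given observables [13]. If their squared Hilbert–Schmidt norms are at most $r$, classical shadows do this without privacy from $O(r\log N/\alpha^2)$ copies [14]. The design of QLDP algorithms for this task was proposed in [9]. The private classical shadows of [15] keep the logarithmic dependence on $N$, at a cost that grows with the dimension $D$. Rates for full tomography with the closely related locally gentle measurements are given in [16].

**Our contribution.** We prove that $O(\min\{N,\sqrt{N/\alpha}\}/(\varepsilon^2\alpha))$ users suffice for every class and every known distribution. This is optimal up to a constant factor. At constant accuracy, the worst case over classes of size $N$ is as follows.

| Examples | Distribution | Rounds | Users |
|---|---|---|---|
| classical | known | any | $\Theta(N/\varepsilon^2)$ |
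| quantum | known | any | $\Theta(\sqrt N/\varepsilon^2)$ |
| quantum | known | two | $O(\sqrt N\log N/\varepsilon^2)$ |
| quantum | known | one | $\Omega(N/\varepsilon^2)$ |
| quantum | unknown | any | $\Theta(N/\varepsilon^2)$ |

For QLDP shadow tomography, we show that the optimal number of users is, up to a factor $O(\log N)$,
$$\frac{\min\{N,\ rD,\ r\sqrt N/\alpha\}}{\varepsilon^2\alpha^2}.$$
The third term is the new one, and it is unavailable without interaction. Our one-round lower bound also corrects a statement about juntas and DNF formulas in the first version of [9].

The main idea is to split the Hilbert space according to the spectrum of the sum of the squared observables. One part has small dimension. On the other, the observables overlap so little that a single private measurement serves them all. Coherences between the two parts matter only for a short list of observables, which the first round finds and the second round measures. We combine this splitting with a truncation argument of Haagerup and Musat [17] and with median elimination [18]. The lower bounds adapt the information bounds of [19] and the variance method used in [12].

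## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean or Hilbert–Schmidt norm, and $\psi$ for $|\psi\rangle\langle\psi|$. States act on $\mathbb C^D$. Throughout, $0<\varepsilon\le1$, and asymptotic notation hides only absolute constants.

### 2.1 Quantum local differential privacy

We work in the model of [9].

**Definition 1** (Trivial measurement)**.** *A POVM $(E_y)$ is $\varepsilon$-trivial if $\mathrm{Tr}(E_y\rho)\le e^\varepsilon\,\mathrm{Tr}(E_y\sigma)$ for all outcomes $y$ and all states $\rho,\sigma$.*

**Definition 2** (QLDP algorithm)**.** *There are $n$ users, each holding the unknown state $\rho$. A query names a user and an $\varepsilon'$-trivial measurement, and returns the outcome of that measurement on a fresh copy of $\rho$. An algorithm with a bounded number of queries is $\varepsilon$-QLDP if the parameters $\varepsilon'$ of the queries to any one user sum to at most $\varepsilon$.*

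A *round* is a batch of queries chosen before any of them is answered. A one-round algorithm is called *noninteractive*. Our algorithms query each user once, while our lower bounds allow repeated queries.

### 2.2 Estimation and learning tasks

Let $1\le r\le D$ be an integer. Hermitian matrices $O_1,\dots,O_N$ are *$r$-bounded* if $\|O_i\|\le1$ and $\|O_i\|_2^2\le r$ for all $i$. For instance, pure states are $1$-bounded.

**Definition 3** (Shadow tomography and selection)**.** *Shadow tomography with accuracy $\alpha\in(0,1]$ asks for all the values $\mathrm{Tr}(O_i\rho)$ within $\pm\alpha$. Selection with accuracy $\alpha$ asks for an index $i$ with $\mathrm{Tr}(O_i\rho)\ge\max_j\mathrm{Tr}(O_j\rho)-\alpha$.*

**Definition 4** (Local learning)**.** *An algorithm learns $\mathcal C$ under $\mathcal X$ to error $\alpha$ if, for every $c\in\mathcal C$, on input $\rho=\psi_c$ it outputs a function $h$ with $\mathrm{err}(h,c):=\Pr_{x\sim\mathcal X}[h(x)\ne c(x)]\le\alpha$.*

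Unless stated otherwise, the algorithm may depend on $\mathcal X$ and must succeed with probability $2/3$. Learning from *classical examples* means that $\psi_c$ is replaced by its diagonal part.

## 3 The square-root law

### 3.1 One trivial measurement for many observables

We start from the dual form of the noncommutative Khintchine inequality [20]. The following lemma and its proof are due to [17].

**Lemma 1.** *Let $B_1,\dots,B_k$ be Hermitian with $\sum_aB_a^2\le\lambda\mathbb I$, and let $z$ be uniform in $\{\pm1\}^k$. There is an odd Hermitian-valued function $F$ with $\|F(z)\|\le\sqrt{3\lambda}$ and $\mathbb E[z_aF(z)]=B_a$ for all $a$.*

*Proof.* Let $X=\sum_az_aB_a$. Using $(Y+Y^\dagger)^2\le2(YY^\dagger+Y^\dagger Y)$, we get
$$\mathbb E[X^4]=\Big(\sum_aB_a^2\Big)^2+\sum_{a<b}(B_aB_b+B_bB_a)^2\le\lambda^2\mathbb I+2\sum_{a,b}B_aB_b^2B_a\le3\lambda^2\mathbb I .$$
Obtain $F_0$ by clipping the eigenvalues of $X$ to $[-t,t]$, where $t=\sqrt{3\lambda}/2$, and let $R=X-F_0$. Since $|x|-t\le x^2/(4t)$, we have $\mathbb E[R^2]\le\mathbb E[X^4]/(16t^2)\le(\lambda/4)\mathbb I$.

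The residuals $B_a'=B_a-\mathbb E[z_aF_0]=\mathbb E[z_aR]$ therefore satisfy $\sum_aB_a'^2\le(\lambda/4)\mathbb I$, by Bessel's inequality. Iterating on the residuals gives odd functions $F_j$ of norm at most $2^{-j}t$. Take $F=\sum_jF_j$. □

**Lemma 2** (Joint estimation)**.** *Let $B_1,\dots,B_k$ be as in Lemma 1 and put $b_a=\mathrm{Tr}(B_a\rho)$. There is a noninteractive $\varepsilon$-QLDP algorithm with $n$ users whose output $\hat b\in\mathbb R^k$ satisfies, for every fixed $u\in\mathbb R^k$ and $t>0$,*
$$\Pr\big[|\langle u,\hat b-b\rangle|>t\|u\|_2\big]\le2\exp\big(-\Omega(n\varepsilon^2t^2/\lambda)\big).$$

*Proof.* Set $\eta=\tanh(\varepsilon/2)\ge\varepsilon/3$. Each user measures
$$E_z=2^{-k}\Big(\mathbb I+\frac{\eta F(z)}{\sqrt{3\lambda}}\Big),\qquad z\in\{\pm1\}^k .$$
These operators sum to $\mathbb I$ because $F$ is odd. Their eigenvalues lie between $2^{-k}(1-\eta)$ and $2^{-k}(1+\eta)$, so they form an $\varepsilon$-trivial POVM. The outcome has mean $\eta b/\sqrt{3\lambda}$, and we let $\hat b$ be the average outcome multiplied by $\sqrt{3\lambda}/\eta$.

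Every outcome is at most twice as likely as under the uniform distribution. Hence $\Pr[|\langle u,z\rangle|>t\|u\|_2]\le4e^{-t^2/2}$ for all $t$. The claim follows from Hoeffding's inequality for independent sub-Gaussian variables. □

For an $r$-bounded family we obtain two estimators. In both, each fixed estimate is within $\pm\alpha$ with probability at least $1-\delta$.

* *Direct estimator.* Take $B_i=O_i$ and $\lambda=N$. This estimates the values $\mathrm{Tr}(O_i\rho)$ with $O(N\log(2/\delta)/(\varepsilon^2\alpha^2))$ users.
* *Subspace estimator.* Let $P$ be a projector of rank $m$, and let $(B_a)$ be an orthonormal basis of the Hermitian matrices supported on $P$. Then $\sum_aB_a^2=mP$, and $PO_iP$ has a coefficient vector $u$ with $\|u\|_2^2\le r$. This estimates the values $\mathrm{Tr}(PO_iP\rho)$ with $O(rm\log(2/\delta)/(\varepsilon^2\alpha^2))$ users.

### 3.2 Upper bounds

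The key step is a single round that estimates most of the observables and flags the rest.

**Lemma 3** (Estimate or flag)**.** *Let $O_1,\dots,O_N$ be $r$-bounded and let $T=r\sqrt N/\alpha$. There is a noninteractive $\varepsilon$-QLDP algorithm with $O(T\log(2/\delta)/(\varepsilon^2\alpha^2))$ users that outputs numbers $\hat o_i$ and a list $L\subseteq[N]$ with the following property. For every $\rho$ there is a set $H$ of at most $48T$ indices such that each fixed $i$ satisfies, with probability at least $1-\delta$,*
$$i\in L\cap H\qquad\text{or}\qquad\big(i\notin L\ \text{ and }\ |\hat o_i-\mathrm{Tr}(O_i\rho)|\le\alpha\big).\tag{1}$$

*Proof.* Let $\Gamma=\sum_iO_i^2$ and $\lambda=\alpha^2T$. Let $P$ project onto the eigenspaces of $\Gamma$ with eigenvalue above $\lambda$, and let $Q=\mathbb I-P$. Since $\mathrm{Tr}\,\Gamma\le rN$, the rank of $P$ is at most $rN/\lambda=T/r$.

Put $B_i=QO_i^2Q$ and $b_i=\mathrm{Tr}(B_i\rho)$. As $0\le B_i\le\mathbb I$, we have
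$$\sum_iB_i^2\le\sum_iB_i=Q\Gamma Q\le\lambda\mathbb I,\qquad\text{and so}\qquad\sum_ib_i\le\lambda.\tag{2}$$
Moreover $O_i-PO_iP=QO_i+PO_iQ$. Applying Cauchy–Schwarz to each term gives
$$|\mathrm{Tr}(O_i\rho)-\mathrm{Tr}(PO_iP\rho)|\le2\|O_iQ\rho^{1/2}\|_2=2\sqrt{b_i}.\tag{3}$$

Set $\theta=\alpha^2/48$. The algorithm uses two groups of users, with failure probability $\delta/2$ for each estimate.

1. The first group runs the subspace estimator, giving estimates $\hat o_i$ of $\mathrm{Tr}(PO_iP\rho)$ within $\alpha/2$.
2. The second group applies Lemma 2 to $(B_i)$, giving estimates $\hat b_i$ of $b_i$ within $\theta$.
3. The list is $L=\{i:\hat b_i>2\theta\}$.

Both groups have the stated size, because $r\cdot\mathrm{rank}(P)\le T$ and $\lambda/\theta^2=O(T/\alpha^2)$.

Let $H=\{i:b_i>\theta\}$. By (2), $|H|\le\lambda/\theta=48T$. Suppose that both estimates for $i$ are accurate. If $i\in L$, then $b_i>\theta$ and $i\in H$. If $i\notin L$, then $b_i\le3\theta=\alpha^2/16$, and (3) shows that $\hat o_i$ has error at most $\alpha$. □

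**Theorem 1** (Shadow tomography in two rounds)**.** *Let $K=\min\{N,rD,r\sqrt N/\alpha\}$. For every $r$-bounded family of size $N$, a two-round $\varepsilon$-QLDP algorithm performs shadow tomography with accuracy $\alpha$ and failure probability $\beta$ using $O(K\log(2N/\beta)/(\varepsilon^2\alpha^2))$ users. If $K$ is replaced by $\min\{N,rD\}$, one round suffices.*

*Proof.* For the terms $N$ and $rD$, use the direct estimator or the subspace estimator with $P=\mathbb I$, taking $\delta=\beta/N$.

For the third term, run Lemma 3 with $\delta=\beta/(2N)$. With probability at least $1-\beta/2$, condition (1) holds for all $i$. Then $|L|\le48T$ and all estimates outside $L$ are accurate. In the second round, apply the direct estimator to $(O_i)_{i\in L}$ with the same $\delta$, aborting if $|L|>48T$. □

For selection we can remove the factor $\log N$. We follow median elimination [18], except that flagged indices advance without being evaluated.

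**Theorem 2** (Selection)**.** *For every $r$-bounded family of size $N$, an $\varepsilon$-QLDP algorithm performs selection with accuracy $\alpha$ and failure probability $\beta$ using*
$$O\Big(\frac{\min\{N,\ r\sqrt N/\alpha\}}{\varepsilon^2\alpha^2}\log\frac2\beta\Big)\ \text{ users.}$$

*Proof.* We first describe one stage, with parameters $\gamma,\delta$, on a set $J$ of at least two indices. Let $T=r\sqrt{|J|}/\gamma$. If $|J|\ge384T$, run Lemma 3 on $J$ with accuracy $\gamma$. Otherwise run the direct estimator and set $L=H=\emptyset$. In both cases $|H|\le|J|/8$, and the number of users is $O(\min\{|J|,T\}\log(2/\delta)/(\varepsilon^2\gamma^2))$.

Abort if $|L|>|J|/4$. Otherwise keep $L$ together with the $\lceil|J|/4\rceil$ indices outside $L$ that have the largest estimates. At most $3|J|/4$ indices remain.

Call an index *faulty* if it violates (1) at accuracy $\gamma$, and let $i^*$ be a best index in $J$. By Markov's inequality, with probability at least $1-9\delta$, the index $i^*$ is not faulty and fewer than $|J|/8$ indices are faulty. In this event the stage does not abort. If $i^*$ is discarded, then some nonfaulty index $j\notin L$ with $\hat o_j\ge\hat o_{i^*}$ is kept. Hence the best expectation decreases by at most $2\gamma$.

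Run stages $j=0,1,\dots$ on fresh users until one index remains, with $\gamma_j=0.02\,(0.96)^j\alpha$ and $\delta_j=2^{-j}\beta/18$. The total loss is at most $\sum_j2\gamma_j=\alpha$, and the failure probability is at most $\sum_j9\delta_j=\beta$.

Stage $j$ has at most $(3/4)^jN$ indices. Both $(3/4)/0.96^2$ and $\sqrt{3/4}/0.96^3$ are below $0.98$, so this stage costs $O((j+1)\,0.98^j)$ times the claimed bound. These factors have a bounded sum. □

### 3.3 Lower bounds

All our lower bounds use the following adaptation of the classical argument of [19].

**Lemma 4.** *Let $(\rho_w,\sigma_w)$ be a random pair of states such that $\mathbb E_w|\mathrm{Tr}\,A(\rho_w-\sigma_w)|^2\le\kappa$ for every Hermitian $A$ with $\|A\|\le1$. Consider an $\varepsilon$-QLDP algorithm with $n$ users whose outputs on $\rho_w$ and $\sigma_w$ have average total variation distance at least $1/3$. If $\sigma_w$ does not depend on $w$, or if the algorithm is noninteractive, then $n\ge1/(41\varepsilon^2\kappa)$.*

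*Proof.* Let $M=(E_y)$ be $\varepsilon'$-trivial, with $\varepsilon'\le1$ and no zero element. Put $q_y=\mathrm{Tr}(E_y)/D$ and $A_y=E_y/q_y-\mathbb I$. Comparison with the maximally mixed state gives $\|A_y\|\le e^{\varepsilon'}-1$ and $\mathrm{Tr}(E_y\rho_w)\ge e^{-\varepsilon'}q_y$. Bounding relative entropy by the $\chi^2$-divergence,
$$\mathbb E_w\,\mathrm{KL}\big(M(\sigma_w)\,\|\,M(\rho_w)\big)\le e^{\varepsilon'}\sum_yq_y\,\mathbb E_w|\mathrm{Tr}\,A_y(\rho_w-\sigma_w)|^2\le9\varepsilon'^2\kappa .$$

Fix the algorithm's coins. By the chain rule, the relative entropy between the two transcripts is the sum of such divergences, averaged over the run on $\sigma_w$. Under either hypothesis, the law of the measurements chosen in that run does not depend on $w$. Their squared privacy parameters sum to at most $n\varepsilon^2$, so the average relative entropy is at most $9n\varepsilon^2\kappa$. The inequalities of Pinsker and Jensen now give $1/3\le\sqrt{9n\varepsilon^2\kappa/2}$. □

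To avoid losing a logarithm, we use a theorem of Marcus, Spielman and Srivastava [21, Theorem 1.4]. It states that if $Y_1,\dots,Y_N$ are independent, finitely supported random complex vectors with $\sum_i\mathbb E[Y_iY_i^\dagger]=\mathbb I$ and $\mathbb E\|Y_i\|_2^2\le1$, then $\|\sum_iY_iY_i^\dagger\|\le4$ with positive probability. Adding deterministic vectors extends this to the case $\sum_i\mathbb E[Y_iY_i^\dagger]\le\mathbb I$.

**Theorem 3** (Optimality)**.** *Let $\alpha\le1/4$, and suppose that $K=\min\{N,rD,r\sqrt N/\alpha\}$ exceeds a sufficiently large constant. There are $r$-bounded families of size $N$ in dimension $D$ for which:*

1. *every $\varepsilon$-QLDP algorithm for selection with accuracy $\alpha$ needs $\Omega(K/(\varepsilon^2\alpha^2))$ users, and hence so does shadow tomography with accuracy $\alpha/2$;*
2. *every noninteractive $\varepsilon$-QLDP algorithm for shadow tomography with accuracy $\alpha$ needs $\Omega(\min\{N,rD\}/(\varepsilon^2\alpha^2))$ users.*

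*Proof.* Choose $p\le1/2$ with $\sqrt{p(1-p)}=2\alpha$, so that $4\alpha^2\le p\le8\alpha^2$. For part 1, let $m$ be the largest power of two not exceeding $\min\{N,D/2,\sqrt{N/p}\}$. For part 2, omit the last term of this minimum. Let $s=\min\{r,m,\lfloor N/m\rfloor\}$.

Then $s+m\le D$ and $\min\{rm,m^2,N/2\}\le sm\le N$. Since $m^2=\Omega(\min\{N,D^2\})$ and $r\le D$, we have $sm=\Omega(K)$ in part 1 and $sm=\Omega(\min\{N,rD\})$ in part 2.

*Choice of isometries.* Let $V$ consist of the first $s$ columns of a random Clifford unitary on $\mathbb C^m$, and let $Z=VV^\dagger-(s/m)\mathbb I$. Regard both matrices as vectors. The Clifford group is a unitary $2$-design [22], so the second-moment matrix of $V$ is $\mathbb I/m$. That of $Z$ is the projector onto traceless matrices multiplied by $s(1-s/m)/(m^2-1)\le s/m^2$. Therefore
$$Y=\sqrt{\frac m{2N}}\;V\ \oplus\ \frac m{\sqrt{2s(N+m^2)}}\;Z$$
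satisfies $\mathbb E[YY^\dagger]\le\mathbb I/N$ and $\|Y\|_2^2\le1$. Apply [21] to $N$ independent copies of $Y$. We obtain isometries $V_1,\dots,V_N$ such that, for uniform $w\in[N]$ and all matrices $G$ of the appropriate size,
$$\mathbb E_w|\mathrm{Tr}\,G^\dagger V_w|^2\le\frac8m\|G\|_2^2,\qquad\mathbb E_w|\mathrm{Tr}\,G^\dagger Z_w|^2\le8s\Big(\frac1{m^2}+\frac1N\Big)\|G\|_2^2.\tag{4}$$

*The instance.* On $\mathbb C^s\oplus\mathbb C^m$, define
$$\rho_w^\pm=\frac1s\begin{pmatrix}(1-p)\mathbb I&\pm2\alpha V_w^\dagger\\ \pm2\alpha V_w&pV_wV_w^\dagger\end{pmatrix},\quad\sigma=\begin{pmatrix}\frac{1-p}s\mathbb I&0\\0&\frac pm\mathbb I\end{pmatrix},\quad O_w=\frac12\begin{pmatrix}0&V_w^\dagger\\V_w&0\end{pmatrix}.$$
Each $\rho_w^\pm$ is a state, since it equals $WW^\dagger/s$ for the isometry $W$ with blocks $\sqrt{1-p}\,\mathbb I$ and $\pm\sqrt p\,V_w$. The family $(O_w)$ is $r$-bounded, and
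$$\mathrm{Tr}(O_i\rho_w^\pm)=\pm\frac{2\alpha}s\,\mathrm{Re}\,\mathrm{Tr}(V_i^\dagger V_w),$$
which is $\pm2\alpha$ when $i=w$. For Hermitian $A$ with $\|A\|\le1$, the blocks satisfy $\|A_{21}\|_2^2\le s$ and $\|A_{22}\|_2^2\le m$, and
$$\mathrm{Tr}\,A(\rho_w^\pm-\sigma)=\pm\frac{4\alpha}s\,\mathrm{Re}\,\mathrm{Tr}(A_{21}^\dagger V_w)+\frac ps\,\mathrm{Tr}(A_{22}Z_w).\tag{5}$$

*Part 1.* By (4), (5) and $pm^2\le N$, the pair $(\rho_w^+,\sigma)$ satisfies the variance condition of Lemma 4 with
$$\kappa=\frac{256\alpha^2+16p^2(1+m^2/N)}{sm}=O\Big(\frac{\alpha^2}{sm}\Big).$$
A correct answer $i$ on $\rho_w^+$ has $\mathrm{Tr}(O_i\rho_w^+)\ge\alpha$. For fixed $i$, this holds for at most a fraction $32/(sm)\le1/3$ of the indices $w$, by (4) and Markov's inequality. The output on $\sigma$ is independent of $w$, so the average total variation distance is at least $1/3$. Lemma 4 gives the bound.

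*Part 2.* Use the pair $(\rho_w^+,\rho_w^-)$. The last term of (5) cancels in the difference, so (4) gives $\kappa=512\alpha^2/(sm)$. The sign of an accurate estimate for $O_w$ distinguishes the two states. The noninteractive case of Lemma 4 gives the bound. □

## 4 Consequences for quantum local learning

### 4.1 The optimal generic learner

Selecting the quantum example of highest fidelity already gives a learner with $\sqrt N$ dependence. To obtain the optimal dependence on $\alpha$, we run selection at decreasing scales.

**Theorem 4** (Square-root Occam's razor)**.** *Every class of $N$ concepts can be learned under every known distribution, to error $\alpha$ and with failure probability $\beta$, by an $\varepsilon$-QLDP algorithm with*
$$O\Big(\frac{\min\{N,\ \sqrt{N/\alpha}\}}{\varepsilon^2\alpha}\log\frac2\beta\Big)\ \text{ users.}$$
*Conversely, let $N=2^k\ge256$ and $\alpha\le1/4$. There is a distribution under which every $\varepsilon$-QLDP learner for the $N$ parities on $\{0,1\}^k$ needs $\Omega(\min\{N,\sqrt{N/\alpha}\}/(\varepsilon^2\alpha))$ users.*

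*Proof. Upper bound.* We show that an unknown member $\psi$ of any known set of $N$ pure states can be located within Hilbert–Schmidt distance $\sqrt\alpha$. This suffices, because $\langle\psi_h|\psi_c\rangle=1-\mathrm{err}(h,c)$ implies $\mathrm{err}(h,c)\le\|\psi_h-\psi_c\|_2^2$.

Suppose we know a member $\varphi$ with $\|\varphi-\psi\|_2\le R$. For each member $\chi$ within distance $R$ of $\varphi$, let $O_\chi=(\chi-\varphi)/R$. This family is $1$-bounded, and
$$\mathrm{Tr}(O_\chi\psi)=\frac{\|\varphi-\psi\|_2^2-\|\chi-\psi\|_2^2}{2R}.$$
The maximum is attained at $\chi=\psi$. Selection with accuracy $R/8$ therefore returns a member within distance $R/2$ of $\psi$.

Apply this step with $R=2^j\sqrt\alpha$ for $j=j_0,\dots,1$, where $j_0$ is the least integer with $2^{j_0}\sqrt\alpha\ge\sqrt2$. Any member is a valid starting point. Allow step $j$ to fail with probability $2^{-j}\beta$. By Theorem 2, it costs $O(j4^{-j})$ times the claimed bound, and these factors have a bounded sum.

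*Lower bound.* Put $p=4\alpha$ and $\ell=\min\{k,\lceil\log_2\sqrt{N/p}\rceil\}$, so that $\ell\ge k/2$. Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F_{2^\ell}\to\mathbb F_2^{k-\ell}$ and let
$$S=\{(t,\pi(t^3)):t\in\mathbb F_{2^\ell},\ t\ne0\}\subseteq\mathbb F_2^k,\qquad m=|S|=2^\ell-1 .$$
This is a projection of the standard Sidon set given by the cube map. We have $m\ge15$ and $\frac12\min\{N,\sqrt{N/p}\}\le m\le2\sqrt{N/p}$.

For $a\ne0$, the polynomial $t^3+(t+a)^3=at^2+a^2t+a^3$ takes each value at most twice, and the fibres of $\pi$ have size $2^{2\ell-k}$. Hence every nonzero $y\in\mathbb F_2^k$ has at most $2^{2\ell-k+1}\le8m^2/N$ representations $y=x+x'$ with $(x,x')\in S^2$.

Let $\mathcal X$ put mass $1-p$ on $0$ and spread mass $p$ uniformly on $S$. Write the label qubit in the basis $|\pm\rangle$. The quantum example of the parity $x\mapsto w\cdot x$ is then
$$|\psi_w\rangle=|u\rangle+\sqrt{p/2}\,|v_w\rangle,\qquad|v_w\rangle=\frac1{\sqrt m}\sum_{x\in S}(-1)^{w\cdot x}|x,-\rangle,$$
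where $|u\rangle$ has norm at most $1$ and does not depend on $w$.

Take $w$ uniform and $A$ Hermitian with $\|A\|\le1$. Put $A_{xx'}=\langle x,-|A|x',-\rangle$ for $x,x'\in S$. Orthogonality of characters gives $\mathbb E_w|\langle u|A|v_w\rangle|^2\le1/m$. Together with Cauchy–Schwarz, it also gives
$$\mathrm{Var}_w\langle v_w|A|v_w\rangle=\frac1{m^2}\sum_{y\ne0}\Big|\sum_{x+x'=y}A_{xx'}\Big|^2\le\frac8N\sum_{x,x'}|A_{xx'}|^2\le\frac{8m}N .$$
Since $\mathrm{Tr}(A\psi_w)=\langle u|A|u\rangle+\sqrt{2p}\,\mathrm{Re}\langle u|A|v_w\rangle+\frac p2\langle v_w|A|v_w\rangle$, we conclude that
$$\mathrm{Var}_w\mathrm{Tr}(A\psi_w)\le\frac{4p}m+\frac{4p^2m}N\le\frac{20p}m .$$

A hypothesis with error at most $\alpha$ has correlation at least $1/2$ with the target on $S$. For a fixed hypothesis, this correlation has mean square $1/m$ over $w$. Thus the output on $\sigma=\mathbb E_w\psi_w$ is correct for $w$ with probability at most $4/m\le1/3$. Lemma 4 gives $n=\Omega(m/(\varepsilon^2p))$, as required. □

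Two variants follow by taking the states $\psi_h$, $h\in\mathcal C$, as observables. On the quantum example of any Boolean function $f$, their expectations are $(1-\mathrm{err}(h,f))^2$. With accuracy $\alpha/2$, Theorem 1 gives a two-round learner with $O(\sqrt N\log(2N)/(\varepsilon^2\alpha^3))$ users. Theorem 2 handles targets outside the class: if the best concept has error $\mathrm{opt}\le1/2$, then $O(\sqrt N/(\varepsilon^2\alpha^3))$ users suffice to reach error $\mathrm{opt}+\alpha$.

### 4.2 What the speed-up requires

Theorem 2, applied to the projectors $\sum_x|x,h(x)\rangle\langle x,h(x)|$, gives a learner with $O(N/(\varepsilon^2\alpha^2))$ users. This learner needs neither coherent examples nor knowledge of $\mathcal X$. We now show that beating the linear bound requires both, and also requires interaction. Part 1 below is a standard classical bound, included for comparison. Part 3 hides a single sign, as in the classical arguments of [5, 23].

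**Theorem 5** (Linear lower bounds)**.** *Let $\alpha\le1/4$ and $N=2^k\ge16$. The following hold for $\varepsilon$-QLDP learning to error $\alpha$.*

1. *With classical examples and a known distribution, some class of size $N$ needs $\Omega(N/(\varepsilon^2\alpha^2))$ users.*
2. *With quantum examples and an unknown distribution, some class of size $N$ needs $\Omega(N/\varepsilon^2)$ users.*
3. *Suppose that $\mathcal C$ contains $t$ concepts that pairwise disagree with probability $1/2$ under a known $\mathcal X$, together with their negations. Then every noninteractive learner from quantum examples needs $\Omega(t/\varepsilon^2)$ users.*

*Proof.* Throughout, $A$ is Hermitian with $\|A\|\le1$.

*Part 1.* Use the lower-bound construction of Theorem 4 with $S=\mathbb F_2^k\setminus\{0\}$. On a classical example, the expectation of $A$ is a constant plus $\frac pm\sum_{x\in S}a_x(-1)^{w\cdot x}$, where $|a_x|\le1$. Its variance is at most $p^2/m$, and we conclude as before.

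*Part 2.* Take the concepts $c_w(x,z)=w\cdot x$ on $\{0,1\}^k\times\{0,1\}^{3k}$. Let $w$ be uniform, and let $\mathcal X$ be uniform on the graph of an independent random function $g:\{0,1\}^k\to\{0,1\}^{3k}$. With $|e_x\rangle=|x,g(x),w\cdot x\rangle$, the expectation of $A$ is $N^{-1}\sum_{x,x'}\langle e_x|A|e_{x'}\rangle$.

The diagonal terms are bounded by $1$ and pairwise independent, so they contribute standard deviation at most $N^{-1/2}$. Each off-diagonal term has mean square at most $N^{-3}$, because $g(x')$ is uniform given $w$ and $g(x)$, and each row of $A$ has norm at most $1$. By the triangle inequality, these terms contribute at most $N^{-1}N^2N^{-3/2}=N^{-1/2}$. Hence $\kappa=4/N$, with $\sigma$ the average state.

For each $g$, a fixed hypothesis is correct for at most a fraction $4/N$ of the vectors $w$. Lemma 4 gives the bound.

*Part 3.* The quantum examples of $c$ and its negation are $(|u\rangle\pm|v_c\rangle)/\sqrt2$, where
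$$|u\rangle=\sum_x\sqrt{\mathcal X(x)}\,|x,+\rangle,\qquad|v_c\rangle=\sum_x\sqrt{\mathcal X(x)}\,(-1)^{c(x)}|x,-\rangle .$$
The expectations of $A$ on these two states differ by $2\,\mathrm{Re}\langle u|A|v_c\rangle$. The $t$ vectors $|v_c\rangle$ are orthonormal, so Bessel's inequality gives $\kappa=4/t$. No hypothesis is within $\alpha$ of both $c$ and its negation. The noninteractive case of Lemma 4 gives the bound. □

The first version of [9] states, at the end of its Section 4, that juntas and DNF formulas are learnable by noninteractive QLDP algorithms. Part 3 shows that interaction is in fact necessary.

**Corollary 1.** *Under the uniform distribution on $\{0,1\}^d$, noninteractive $\varepsilon$-QLDP learning to error $1/4$ needs $\Omega(\binom dk/\varepsilon^2)$ users for $k$-juntas, and $d^{\Omega(\log d)}/\varepsilon^2$ users for DNF formulas with $d$ terms.*

*Proof.* Apply part 3 to the parities of exactly $k$ variables. They and their negations are $k$-juntas, and they have DNF formulas with $2^{k-1}$ terms. For the second claim, take $k=\lfloor\log_2d\rfloor$. □

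The simulation of QSQ algorithms in [9] preserves nonadaptivity. Hence neither $O(\log d)$-juntas nor polynomial-size DNF formulas can be learned with polynomially many nonadaptive quantum statistical queries of inverse-polynomial tolerance. The adaptive algorithms of [11] are unaffected.

## 5 Discussion and future work

Quantum examples over a known distribution lower the worst-case cost of local learning from $N$ to $\sqrt N$, with no assumption on the structure of the class. Our upper bounds count users and do not address running time. Our lower bounds concern the model of [9], with pure privacy and classical reports.

A factor $\log N$ separates Theorems 1 and 3 for shadow tomography. We also do not know whether a constant number of rounds attains the exact rate of Theorem 4.

Finally, our lower bounds allow a user to measure any number of fresh copies separately, so extra copies do not help when used in that way. If each user could instead apply one trivial measurement jointly to $k$ copies, the exponent $1/2$ might decrease. Determining the optimal exponent as a function of $k$ would quantify the value of local quantum memory for private learning.
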